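# How Much Prior Ignorance Is Compatible with Learning about a Categorical Latent Variable at Rate 1/N?

Claude

*Autonomous unpublished manuscript*

## Abstract

Piatti, Zaffalon, Trojani and Hutter showed that a near-ignorance set of priors cannot learn about a categorical latent variable when the likelihood is positive, and they called for slightly stronger states of belief that can. We determine exactly how much stronger these must be if learning is to proceed at the rate of the imprecise Dirichlet model: expected posterior imprecision asymptotically at most $s/N$, locally uniformly in the chances. The observational process is known and identifiable, but otherwise arbitrary. The priors have full support and no mass on the boundary of the simplex.

We prove that this rate forces all the priors to be equivalent, with log-density ratios that are $s$-Lipschitz in an explicit metric determined by the process. The converse holds under mild regularity. From this we obtain the supremum of the prior imprecision of every bounded continuous function of the chances. For the prior probability of a binary outcome it is $\tanh(sJ/4)$, where $J$ is the Jeffreys divergence between the two distributions of the manifest variable. For symmetric beliefs and uniform errors, a constant odds-ratio model takes the place of the vacuous model. For processes with finite $\chi^2$-divergences we also give a bound that holds for arbitrary priors at every sample size.

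## 1 Introduction

A subject who knows little about a random process would like her beliefs to have two properties. They should be very imprecise before she sees the data, and they should become precise quickly afterwards. For perfectly observed categorical data, Walley's *imprecise Dirichlet model* (IDM) has both [15]. Its prior predictive probabilities are vacuous, and after $N$ observations their imprecision is $s/(N+s)$.

Piatti, Zaffalon, Trojani and Hutter [11, 12] showed that this combination does not survive observation errors. If the variable of interest is *latent* and the likelihood is positive, then vacuous predictive probabilities stay vacuous forever. They proposed to look for states of belief close to near-ignorance, but stronger than it. This leaves a quantitative question open: **how much prior ignorance can be kept, at a given speed of learning?** Examples alone cannot settle it, because an answer has to cover all competing sets of priors.

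In this paper we answer the question for the speed of the IDM. We say that a set of priors has *strength* at most $s$ if its expected posterior imprecision is asymptotically at most $s/N$ (Section 3). We work with a known, identifiable observational process, and with priors of full support that do not charge the boundary of the simplex. The process defines a metric $d$ on the chances (Section 2), and our results are the following (Section 4).

1. Strength at most $s$ forces any two priors in the set to have a log-density ratio that is $s$-Lipschitz for $d$. The priors are not assumed to be smooth, or even to have densities. For sets satisfying two mild regularity conditions, the strength *equals* the largest of these Lipschitz constants (Theorem 1).
2. Among the sets of strength at most $s$, the supremum of the prior imprecision of a bounded continuous function $f$ of the chances is
$$\sup_{\theta,\theta'}\ \big(f(\theta)-f(\theta')\big)\tanh\frac{s\,d(\theta,\theta')}{4}$$
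(Theorem 2). We evaluate this for the probability of a binary outcome. We also find the limiting weakest symmetric beliefs about any number of categories observed with uniform errors.
3. If the process has finite $\chi^2$-divergences, beliefs within $\delta$ of vacuity about an event have worst-case expected imprecision at least of order $\min\{1,\log(1/\delta)/N\}$, for every $N$ and arbitrary priors. For these processes mass on the boundary can also be allowed in item 2, provided that the rate $1/N$ holds uniformly on the closed simplex (Theorem 3).

Thus the loss of near-ignorance has an exact size, and the size depends on the quality of the observations. The main tool is an identity that expresses the gradient of an expected log Bayes factor through the disagreement between two predictions. The proofs are in the Appendix.

## 2 Categorical Latent Variables

Let $X_1,X_2,\ldots$ be IID latent variables with outcomes in $\mathcal X=\{x_1,\ldots,x_k\}$, $k\ge2$. Their unknown chances $\theta$ lie in the closed simplex $\Theta$, whose vertices are $e_1,\ldots,e_k$ and whose relative interior is $\Theta^\circ$. For each $n$ we observe a manifest variable $S_n$, with values in an arbitrary measurable space. Given the latent variables, the $S_n$ are independent and do not depend on $\theta$. If $X_n=x_i$, then $S_n$ has a known density $\lambda_i$ with respect to a $\sigma$-finite measure $\mu$.

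We call $(\lambda_1,\ldots,\lambda_k)$ the *observational process*. Throughout, we assume that the $\lambda_i$ are linearly independent, which means exactly that $\theta$ is identifiable. We discard the points where $\bar\lambda:=\sum_i\lambda_i$ vanishes. For $v\in\mathbf R^k$ and $A\subseteq\mathcal X$ we write
$$\lambda_v:=\sum_iv_i\lambda_i,\qquad v(A):=\sum_{x_i\in A}v_i,\qquad \|v\|:=\tfrac12\sum_i|v_i|.$$
Under $\mathrm P_\theta$, the manifest variables are IID with density $\lambda_\theta$.

Let $T:=\{v:\sum_iv_i=0\}$. On $T$ we have $\|v\|=\max_Av(A)$, and the unit ball is the convex hull of the vectors $e_a-e_b$. For $\theta\in\Theta^\circ$, define the Fisher information and an associated norm on $T$ by
$$I_\theta(v,w):=\int\frac{\lambda_v\lambda_w}{\lambda_\theta}\,d\mu,\qquad F_\theta(v):=\max_{a,b}I_\theta(v,e_a-e_b).$$
Since $|\lambda_v|/\lambda_\theta\le\max_i|v_i|/\theta_i$, the form $I_\theta$ is finite and continuous in $\theta$. It is positive definite by linear independence. Moreover,
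$$I_\theta(v,w)\le F_\theta(v)\,\|w\|\qquad(v,w\in T).\tag{1}$$
In words, $F_\theta(v)$ measures how much the expected score in direction $v$ varies across the latent categories.

The *length* of a polygonal path $\theta(t)$ in $\Theta^\circ$ is $\int F_{\theta(t)}(\dot\theta(t))\,dt$. We denote by $d(\theta,\theta')$ the infimum of the lengths of the paths joining $\theta$ to $\theta'$, and by $\mathrm{Lip}(h)$ the Lipschitz constant of a function $h$ for this metric.

**Example 1 (binary latent variable).** Let $k=2$ and $\theta=(\vartheta,1-\vartheta)$. Then $F_\theta(e_1-e_2)=\int(\lambda_1-\lambda_2)^2/\lambda_\theta\,d\mu$. Integrating over $\vartheta\in(0,1)$ and using Tonelli's theorem, we find that the diameter of $d$ is the Jeffreys divergence
$$J:=\int(\lambda_1-\lambda_2)\log\frac{\lambda_1}{\lambda_2}\,d\mu\ \in(0,\infty].\qquad\diamondsuit$$

**Example 2 (uniform errors).** Let $0\le\varepsilon<1$. Suppose that $S_n=X_n$ with probability $1-\varepsilon$, and that otherwise $S_n$ is drawn uniformly from $\mathcal X$. Writing $\operatorname{osc}$ for maximum minus minimum, we have $F_\theta(v)=(1-\varepsilon)\operatorname{osc}_y\lambda_v(y)/\lambda_\theta(y)$. It follows that
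$$d(\theta,\theta')=(1-\varepsilon)\operatorname{osc}_y\log r_y,\qquad r_y:=\lambda_{\theta'}(y)/\lambda_\theta(y).\tag{2}$$
Indeed, every path is at least this long, because $\lambda_{\dot\theta}/\lambda_\theta$ is the derivative of $\log\lambda_\theta$. On the straight segment this derivative is $(r_y-1)/(1+t(r_y-1))$, which increases with $r_y$. Its extremes are therefore reached at the same two outcomes for all $t$, and equality holds.

For $\varepsilon=0$ we obtain Hilbert's projective metric, which is unbounded. For $\varepsilon>0$, formula (2) extends to $\Theta$, and the diameter
$$D=2(1-\varepsilon)\log\big(1+k(1-\varepsilon)/\varepsilon\big)$$
is reached at every pair of distinct vertices. $\diamondsuit$

## 3 The Strength of a Set of Priors

We first recall what is known. Walley showed that the symmetry and embedding principles force vacuous prior beliefs about $X_1$ [14, Section 5.5]. By [11], such beliefs cannot learn from a positive likelihood. The journal version [12] adds necessary and sufficient conditions for the IDM to learn from categorical manifest variables. Benavoli and Zaffalon [1] study the same conflict for conjugate priors in one-parameter exponential families. Moral [10] argues that non-vacuous priors should be accepted for the sake of learning, and Masegosa and Moral [9] propose a model of this kind for multinomial data. To our knowledge, none of these works determines how much ignorance can be retained.

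A *prior* is a Borel probability on $\Theta$. We denote by $\mathcal P$ the class of priors that give probability one to $\Theta^\circ$ and positive probability to each nonempty open set. Every almost everywhere positive density defines a member of $\mathcal P$, and so do many discrete and singular measures. Full support is natural here, since an open set of prior probability zero keeps probability zero whatever the data.

Let $\mathcal M$ be a nonempty set of priors, updated element by element with Bayes' rule. Denote by $\hat\theta_p$ the posterior mean under $p$ given $\mathbf S=(S_1,\ldots,S_N)$. This vector is also the predictive distribution of $X_{N+1}$. The *posterior imprecision* is
$$\Delta_N:=\max_{A\subseteq\mathcal X}\Big[\overline{\mathrm P}(X_{N+1}\in A\mid\mathbf S)-\underline{\mathrm P}(X_{N+1}\in A\mid\mathbf S)\Big]=\sup_{p,q\in\mathcal M}\|\hat\theta_p-\hat\theta_q\|.$$
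It is measurable, being a supremum of continuous functions of the numbers $\lambda_i(S_n)$. It does not change if $\mathcal M$ is replaced by its convex hull. We define the *strength* of $\mathcal M$ by
$$\operatorname{str}(\mathcal M):=\sup_K\ \limsup_{N\to\infty}\ \sup_{\theta\in K}\ N\,\mathbf E_\theta\Delta_N,\tag{3}$$
where $K$ ranges over the compact subsets of $\Theta^\circ$. If $\mathcal M\subseteq\mathcal P$ has finite strength, its lower and upper predictive probabilities converge in probability to the true chances, for every $\theta\in\Theta^\circ$ (see Lemma 1).

We compare the strength with a quantity that involves no data:
$$\mathrm{Lip}(\mathcal M):=\sup_{p,q\in\mathcal M}\mathrm{Lip}\Big(\log\frac{dp}{dq}\Big).$$
This is understood to be infinite unless any two priors in $\mathcal M$ are equivalent and their log-density ratio has a continuous version.

**Example 3 (the IDM).** With perfect observations the IDM has $\Delta_N=s/(N+s)$, so its strength is its usual parameter $s$. The log-ratio of two of its Dirichlet densities is $s\sum_i(t_i-t_i')\log\theta_i$ plus a constant. By (2), this function has Lipschitz constant $s\|t-t'\|$. Hence $\mathrm{Lip}(\mathcal M)=s$ as well. $\diamondsuit$

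## 4 Limits of Prior Ignorance under Learning

Our first theorem says that the equality in Example 3 is an instance of a general law.

**Theorem 1.** *Let $\mathcal M\subseteq\mathcal P$.*

*(a) $\mathrm{Lip}(\mathcal M)\le\operatorname{str}(\mathcal M)$.*

*(b) Suppose that $\mathcal M$ contains a prior with a continuous positive density on $\Theta^\circ$, and that $\inf_{p\in\mathcal M}p(K_0)>0$ for some compact $K_0\subset\Theta^\circ$. Then $\operatorname{str}(\mathcal M)=\mathrm{Lip}(\mathcal M)$. The second condition can be omitted if $\mathcal M$ is finite or $d$ is bounded.*

In particular, a subset of $\mathcal P$ of strength zero consists of a single prior. In the sense of (3), no genuinely imprecise model learns faster than $1/N$.

It is well known that smooth priors lead to close posteriors; see the expansions of Johnson [6] and the one-dimensional bounds of Ley, Reinert and Swan [8]. Part (b) is a sharp and uniform statement of this kind. Part (a) goes in the opposite direction. It is related to the theory of merging [3], and especially to the criterion of Kabanov, Liptser and Shiryaev [7], which deduces absolute continuity from square-summable Hellinger distances between predictions. What is new in (a) is that the rate of merging gives the regularity of the density ratio, with the exact constant.

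Walley [16] proposed densities with a bounded logarithmic derivative as a model of ignorance about a real parameter. Theorem 1 shows that a constraint of this type is unavoidable. It also yields sets of priors that cannot be enlarged at the given speed.

**Corollary 1.** *Suppose that $d$ is bounded, let $s>0$, and let $p_0\in\mathcal P$ have a continuous positive density on $\Theta^\circ$. The set*
$$\mathcal M_s(p_0):=\{p\propto e^hp_0:\ \mathrm{Lip}(h)\le s/2\}$$
*is convex and has strength $s$. Every strictly larger subset of $\mathcal P$ has strength greater than $s$.*

We can now answer the question of the Introduction. For a bounded continuous function $f$ on $\Theta^\circ$, let
$$\Phi_s(f):=\sup_{\theta,\theta'\in\Theta^\circ}\big(f(\theta)-f(\theta')\big)\tanh\frac{s\,d(\theta,\theta')}4.$$

**Theorem 2.** *For every $s\in[0,\infty)$ and every bounded continuous $f$ on $\Theta^\circ$,*
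$$\sup\big\{\overline{\mathbf E}(f)-\underline{\mathbf E}(f):\ \mathcal M\subseteq\mathcal P,\ \operatorname{str}(\mathcal M)\le s\big\}=\Phi_s(f).$$
*The supremum is approached by sets of two priors whose densities are continuous on $\Theta^\circ$ and bounded away from zero and infinity.*

The choice $f(\theta)=\prod_i\theta_i^{n_i'}$ covers the prior probability of any future dataset, which is the case emphasized in [11]. The hyperbolic tangent is familiar from Birkhoff's contraction coefficient [2]. The step from Theorem 1 to the upper bound is a weighted version of the sharp inequality between total variation and Hilbert's metric; see Cohen and Fausti [5].

**Corollary 2.** *Let $k=2$ and $0<s<\infty$. Among the sets $\mathcal M\subseteq\mathcal P$ of strength at most $s$, the supremum of $\overline{\mathrm P}(X_1=x_1)-\underline{\mathrm P}(X_1=x_1)$ is*
$$\tanh(sJ/4),$$
*with $\tanh\infty=1$.*

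Let us apply this to the two kinds of process considered in [11].

**Example 4 (diagnostic test).** Consider a test with error probabilities $\varepsilon_1,\varepsilon_2>0$, where $\varepsilon_1+\varepsilon_2<1$. Then
$$J=(1-\varepsilon_1-\varepsilon_2)\log\frac{(1-\varepsilon_1)(1-\varepsilon_2)}{\varepsilon_1\varepsilon_2},$$
which is Youden's index times the logarithm of the diagnostic odds ratio. For $\varepsilon_1=\varepsilon_2=0.05$ we have $J\approx5.30$. The limiting symmetric prior interval for the probability of disease is then about $[0.066,0.934]$ if $s=1$, and about $[0.005,0.995]$ if $s=2$.

There is also a simple model with a guarantee for every dataset. Let $\varepsilon_1=\varepsilon_2=\varepsilon$ and $\sigma:=(1-2\varepsilon)s$. Let $w=\varepsilon+(1-2\varepsilon)\vartheta$ be the chance of a positive result. Give $w$ the prior densities on $[\varepsilon,1-\varepsilon]$ proportional to
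$$w^{-1-\sigma(1-t)}(1-w)^{-1-\sigma t},\qquad 0\le t\le1.$$
Then
$$\Delta_N\le\frac{s}{N-\sigma}\qquad\text{for every dataset of size }N>\sigma.$$
To see this, put $u=\log(w/(1-w))$. Its posterior density is proportional to $e^{-V(u)}$ on a bounded interval, where $V'(u)$ is $(N-\sigma)w$ plus a constant. Integration by parts gives $\operatorname{Cov}(V'(u),u)\le1$, because both boundary terms are nonpositive. The derivative in $t$ of the posterior mean of $w$ is $\sigma\operatorname{Cov}(w,u)$, and so it lies in $[0,\sigma/(N-\sigma)]$. Dividing by $1-2\varepsilon$ gives the claim.

Now fix $\sigma\in(0,1]$ and let $\varepsilon\to0$. For $t=0$, the integral of the displayed function is at least of order $\varepsilon^{-\sigma}$, and its integral against $w$ is $O(\log(1/\varepsilon))$. The lower prior probability of disease is therefore $O(\varepsilon^\sigma\log(1/\varepsilon))$. By Corollary 2, no set in $\mathcal P$ of strength at most $s$ with a symmetric prior interval goes below $1/(1+e^{sJ/2})\sim\varepsilon^\sigma$. So the model is optimal up to a logarithmic factor. $\diamondsuit$

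**Example 5 (continuous manifest variable).** Let $\lambda_1,\lambda_2$ be normal densities with a common variance, whose means are $b$ standard deviations apart. Then $J=b^2$, and the supremum in Corollary 2 is $\tanh(sb^2/4)$. For $b=1$ and $s=2$ it is about $0.46$. With such weak observations, learning at this speed requires giving up more than half of the prior imprecision. $\diamondsuit$

Call $\mathcal M$ *symmetric* if it is invariant under permutations of the categories. For such sets and uniform errors we can describe the entire prior model for $X_1$.

**Corollary 3.** *Consider Example 2 with $\varepsilon>0$, let $0<s<\infty$, and put*
$$R:=\Big(1+\frac{k(1-\varepsilon)}{\varepsilon}\Big)^{s(1-\varepsilon)},\qquad \mathcal C_R:=\{t\in\Theta:\ t_a\le R\,t_b\ \text{ for all }a,b\}.$$
*If $\mathcal M\subseteq\mathcal P$ is symmetric and has strength at most $s$, then all its prior predictive distributions lie in $\mathcal C_R$. Conversely, there are symmetric sets of strength $s$ whose sets of prior predictive distributions converge to $\mathcal C_R$ in Hausdorff distance.*

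The set $\mathcal C_R$ is Walley's *constant odds-ratio model* around the uniform distribution [14, Section 2.9.4]. It is the limit of weakest symmetric belief when the embedding principle is replaced by the requirement of learning with strength $s$. It gives each category the upper probability $R/(R+k-1)$. As $k\to\infty$ with $s$ and $\varepsilon$ fixed, this tends to one if $s(1-\varepsilon)>1$, and to zero if $s(1-\varepsilon)<1$. The two customary values $s=1$ and $s=2$ thus behave in opposite ways whenever $0<\varepsilon<1/2$.

Definition (3) is asymptotic, and it ignores a shrinking layer along the boundary of $\Theta$. One may wonder whether near-ignorance could be approached more cheaply with atoms at the vertices, or at a particular sample size. Our last theorem addresses both points under the condition
$$\int\lambda_i^2/\lambda_j\,d\mu<\infty\qquad\text{for all }i,j.\tag{4}$$
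This holds for every finite process with positive probabilities, and for normal densities with a common variance. Put $W_N:=\sup_{\theta\in\Theta}\mathbf E_\theta\Delta_N$.

**Theorem 3.** *Assume (4), and let $\mathcal M$ be a set of priors on $\Theta$.*

*(a) Suppose that $\underline{\mathrm P}(X_1\in A)<\delta$ and $\overline{\mathrm P}(X_1\in A)>1-\delta$ for some $A$ and some $\delta\le1/4$. Then*
$$W_N\ge c\,\min\Big\{1,\frac{\log(1/\delta)}{N+1}\Big\}\qquad\text{for all }N,$$
*where $c>0$ depends only on the observational process.*

*(b) Suppose that all priors in $\mathcal M$ have full support, that $W_N=O(1/N)$, and that $\operatorname{str}(\mathcal M)\le s$. Mass on the boundary is allowed. Then any two priors in $\mathcal M$ have a log-density ratio that is continuous on $\Theta$ and $s$-Lipschitz on $\Theta^\circ$. Moreover, $\overline{\mathbf E}(f)-\underline{\mathbf E}(f)\le\Phi_s(f)$ for every continuous $f$ on $\Theta$.*

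*(c) If $\mathcal M\subseteq\mathcal P$, $\mathrm{Lip}(\mathcal M)<\infty$, and $\mathcal M$ contains a prior with density bounded away from zero and infinity, then $W_N=O(1/N)$.*

By (c), the sets of two priors in Theorem 2 satisfy the hypotheses of (b), so the bound in (b) is also sharp. Part (a) is a quantitative counterpart of the impossibility theorem of [11], which concerns the limit $\delta=0$.

## 5 Conclusions

For a known and identifiable observational process, and priors in $\mathcal P$, we have found the exact trade-off between prior imprecision and the constant in a $1/N$ rate of learning. The trade-off is governed by a metric that depends only on the process. For a binary latent variable it reduces to the formula $\tanh(sJ/4)$.

This qualifies the pessimistic conclusion of [11]. An arbitrarily small probability of error does exclude learning under exact near-ignorance. However, the ignorance that has to be given up tends to zero with that probability: for a binary test with equal error rates $\varepsilon$, it is of order $\varepsilon^s$.

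The exact constant is asymptotic. The sets that approach it are concentrated near a few points, and their limiting rate may set in late. Example 4 gives a guarantee for every dataset in one important case, at the cost of a logarithmic factor. The exact trade-off under a constraint at every sample size remains open, as does the case of an unknown observational process.

## Appendix A: Technical preliminaries

We write $c,C$ for positive constants that may change from line to line. They never depend on $N$, on $\theta$, or on the data.

We use the Efron–Stein inequality in the following form [4, Section 3.1]. If $Z$ is a square-integrable function of independent variables, and $Z_n$ is a function of all of them except the $n$-th, then $\operatorname{Var}Z\le\sum_n\mathbf E(Z-Z_n)^2$.

We also need an estimator. The matrix $\Gamma_{ij}=\int\lambda_i\lambda_j/\bar\lambda\,d\mu$ is positive definite. So $\varphi:=\Gamma^{-1}(\lambda_1,\ldots,\lambda_k)^\top/\bar\lambda$ is a bounded function with $\int\varphi\lambda_\theta\,d\mu=\theta$. By Hoeffding's inequality, $\tilde\theta:=N^{-1}\sum_{n\le N}\varphi(S_n)$ satisfies
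$$\mathrm P_\theta(\|\tilde\theta-\theta\|\ge r)\le Ce^{-cNr^2}\qquad(\theta\in\Theta,\ r>0).\tag{5}$$

The first lemma is a uniform version of Laplace's approximation. Given the true chances $\theta$, put $\ell(v):=\sum_{n\le N}\log(\lambda_{\theta+v}(S_n)/\lambda_\theta(S_n))$ for $\theta+v\in\Theta$.

**Lemma 1.** *Let $K\subset\Theta^\circ$ be compact. For $\theta\in K$ there are events $G_N=G_N(\theta)$, depending on $S_1,\ldots,S_N$, with $\mathrm P_\theta(G_N^c)\le Ce^{-c\log^2N}$. The following statements hold for large $N$, uniformly over $\theta\in K$ and over the data in $G_N$.*

*(i) There is $z\in T$ with $\|z\|\le C\log N$ such that, uniformly for $\|u\|\le\log^2N$,*
$$\ell(u/\sqrt N)=I_\theta(z,u)-\tfrac12I_\theta(u,u)+o(1).$$

*(ii) If $\|u\|\ge\log^2N$, then $\ell(u/\sqrt N)\le-c\log^4N$.*

*(iii) For each fixed prior $p$ of full support, $\|\hat\theta_p-\theta\|=o(1)$.*

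*Proof.* For $v\in T$, the variables $\xi_n(v):=\lambda_v(S_n)/\lambda_\theta(S_n)$ are linear in $v$ and bounded by $C\|v\|$. They have mean zero and variance $I_\theta(v,v)$. Let $G_N$ be the event that, for all $v\in T$,
$$\Big|\sum_n\xi_n(v)\Big|\le\sqrt N\log N\,\|v\|,\qquad\Big|\sum_n\xi_n(v)^2-NI_\theta(v,v)\Big|\le\sqrt N\log N\,\|v\|^2.$$
Hoeffding's inequality, applied to the coefficients of these forms in a basis, gives the bound on $\mathrm P_\theta(G_N^c)$.

Define $z\in T$ by $I_\theta(z,v)=N^{-1/2}\sum_n\xi_n(v)$ for all $v\in T$. Since $\ell(v)=\sum_n\log(1+\xi_n(v))$, on $G_N$ and for $\|v\|$ below a fixed constant we have
$$\ell(v)=\sqrt N\,I_\theta(z,v)-\tfrac N2I_\theta(v,v)+O\big(\sqrt N\log N\,\|v\|^2+N\|v\|^3\big).\tag{6}$$
This proves (i), and it proves (ii) for $\|u\|=\log^2N$. The rest of (ii) follows because $\ell$ is concave and $\ell(0)=0$.

For (iii), fix a small $\eta>0$. By (6) and concavity, $\ell(v)\le-cN\eta^2$ whenever $\|v\|\ge\eta$ and $N$ is large. By (6) again, there is $\eta'>0$ such that $\ell(v)\ge-cN\eta^2/2$ whenever $\|v\|\le\eta'$ and $N$ is large. Full support and compactness imply that the balls of radius $\eta'$ centred in $K$ have prior mass bounded below. Hence the posterior mass of $\{\theta':\|\theta'-\theta\|\ge\eta\}$ tends to zero uniformly. ∎

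For a prior $p$, let $m_p(\mathbf y):=\int\prod_n\lambda_\theta(y_n)\,p(d\theta)$ be the marginal density of a dataset $\mathbf y$. For two priors $p,q$, define
$$\rho_N:=\log\frac{m_p(S_1,\ldots,S_N)}{m_q(S_1,\ldots,S_N)},\qquad h_N(\theta):=\mathbf E_\theta\,\rho_N.$$
The predictive density of $S_{N+1}$ under $p$ is $\lambda_{\hat\theta_p}$. Therefore
$$\rho_{N+1}-\rho_N=\log\frac{\lambda_{\hat\theta_p}(S_{N+1})}{\lambda_{\hat\theta_q}(S_{N+1})}.\tag{7}$$
The next identity is the key to the paper.

**Lemma 2.** *Let $p$ and $q$ give positive mass to $\Theta^\circ$. Then $|\rho_N|\le CN$, the function $h_N$ is a polynomial, and for $v\in T$,*
$$\partial_vh_{N+1}(\theta)=(N+1)\,\mathbf E_\theta\int\lambda_v\log\frac{\lambda_{\hat\theta_p}}{\lambda_{\hat\theta_q}}\,d\mu=(N+1)\,\mathbf E_\theta\int_0^1I_{\theta_t}(v,\hat\theta_p-\hat\theta_q)\,dt,\tag{8}$$
*where $\theta_t=\hat\theta_q+t(\hat\theta_p-\hat\theta_q)$. Under (4), identity (8) holds for arbitrary priors.*

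*Proof.* Both priors charge a compact subset of $\Theta^\circ$. So $m_p$ and $m_q$ lie between $c^N\prod_n\bar\lambda(y_n)$ and $\prod_n\bar\lambda(y_n)$, and this bounds $\rho_N$.

Now differentiate $h_{N+1}(\theta)=\int\rho_{N+1}\prod_{n\le N+1}\lambda_\theta(y_n)\,d\mu^{\otimes(N+1)}$ by the product rule. Since $\rho_{N+1}$ is symmetric in the data, the $N+1$ terms are equal, and
$$\partial_vh_{N+1}(\theta)=(N+1)\,\mathbf E_\theta\int\lambda_v(y)\,\rho_{N+1}(S_1,\ldots,S_N,y)\,\mu(dy).$$
Because $\int\lambda_v\,d\mu=0$, we may subtract $\rho_N$ inside the integral. With (7), this gives the first equality. The second follows by integrating the derivative of $\log\lambda_{\theta_t}$. Fubini's theorem applies because both posterior means lie in $\Theta^\circ$.

Under (4), the $\lambda_i$ are positive almost everywhere, and $r:=\max_i\lambda_i/\min_i\lambda_i$ satisfies $\int\bar\lambda\,r\,d\mu<\infty$. For arbitrary priors, the bounds $|\rho_N|\le\sum_n\log r(y_n)$ and $|\lambda_v\lambda_w|/\lambda_\theta\le C\|v\|\|w\|\bar\lambda\,r$ justify the same steps. ∎

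## Appendix B: Proofs of the theorems

### Proof of Theorem 1(a)

Suppose that $s:=\operatorname{str}(\mathcal M)$ is finite, and fix $p,q\in\mathcal M$. We show that $h_N$ is asymptotically $s$-Lipschitz, and then that it converges to $\log dp/dq$.

*Step 1: the Lipschitz bound.* Fix a compact $K\subset\Theta^\circ$ and a small $\eta>0$. By Lemma 1(iii), for large $N$ both posterior means lie within $\eta$ of $\theta$ on $G_N$. There, by (1), the inner integral in (8) is at most $\Delta_N\max_{\|\theta'-\theta\|\le\eta}F_{\theta'}(v)$. On $G_N^c$ it is at most $CN\|v\|$, by (7) and Lemma 2. Since $N^2\mathrm P_\theta(G_N^c)\to0$, we obtain, uniformly on $K$,
$$\partial_vh_{N+1}(\theta)\le(N+1)\,\mathbf E_\theta\Delta_N\max_{\|\theta'-\theta\|\le\eta}F_{\theta'}(v)+o(1)\|v\|.$$
Take for $K$ the range of a polygonal path, and integrate along the path. Let $N\to\infty$, then $\eta\to0$, and finally take the infimum over paths. This gives
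$$\limsup_{N\to\infty}|h_N(\theta')-h_N(\theta)|\le s\,d(\theta,\theta')\qquad(\theta,\theta'\in\Theta^\circ).\tag{9}$$

*Step 2: concentration.* Fix $\theta\in\Theta^\circ$. On $G_N$ and for large $N$, (7) gives
$$|\rho_{N+1}-\rho_N|\le\max_i\big|\log(\hat\theta_{p,i}/\hat\theta_{q,i})\big|\le C\min\{\Delta_N,2\eta\},$$
where $C$ does not depend on the small number $\eta$. By the Efron–Stein inequality and symmetry,
$$\operatorname{Var}_\theta\rho_{N+1}\le(N+1)\,\mathbf E_\theta(\rho_{N+1}-\rho_N)^2\le C\eta\,(N+1)\,\mathbf E_\theta\Delta_N+CN^3\mathrm P_\theta(G_N^c).$$
The upper limit of the right side is at most $C\eta s$, and $\eta$ is arbitrary. Thus $\rho_N-h_N(\theta)\to0$ in $\mathrm P_\theta$-probability.

*Step 3: the limit.* Let $\pi=(p+q)/2$, $a=dp/d\pi$ and $b=dq/d\pi$, so that $a+b=2$. Under the joint law with prior $\pi$,
$$m_p/m_\pi=\mathbf E[a(\theta)\mid S_1,\ldots,S_N].$$
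By (5), $\theta$ is almost surely a function of the infinite data sequence. Lévy's martingale theorem then gives $m_p/m_\pi\to a(\theta)$ almost surely, and likewise $m_q/m_\pi\to b(\theta)$.

Hence there is a set $\Theta_1\subseteq\Theta^\circ$ with $\pi(\Theta_1)=1$ such that, for $\theta\in\Theta_1$,
$$\rho_N\to h(\theta):=\log\frac{a(\theta)}{b(\theta)}\in[-\infty,\infty]\qquad\mathrm P_\theta\text{-almost surely}.$$
By Step 2, $h_N(\theta)\to h(\theta)$ on $\Theta_1$. At some point of $\Theta_1$ we have $a>0$, and at some point we have $b>0$. Together with (9), this shows that $h$ is finite and $s$-Lipschitz on $\Theta_1$. The set $\Theta_1$ is dense, so $h$ extends to an $s$-Lipschitz function on $\Theta^\circ$. Finally, $p=e^hq$. ∎

### Proof of Theorem 1(b)

By (a), we may assume that $L:=\mathrm{Lip}(\mathcal M)<\infty$, and we must show that $\operatorname{str}(\mathcal M)\le L$. Let $p_0\in\mathcal M$ have a continuous positive density, and write $p=e^{h_p}p_0$ for $p\in\mathcal M$.

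The functions $h_p$ are $L$-Lipschitz, and $c\le\int_{K_0}e^{h_p}dp_0\le1$. They are therefore uniformly bounded on each compact subset of $\Theta^\circ$. This is the only use of $K_0$. The same bound is immediate if $\mathcal M$ is finite. It also holds if $d$ is bounded, since $\int e^{h_p}dp_0=1$ forces $h_p$ to vanish somewhere.

Fix a compact $K\subset\Theta^\circ$. All estimates below are uniform over $\theta\in K$, the data in $G_N$, the priors $p,q\in\mathcal M$, and $A\subseteq\mathcal X$. Use the local coordinate $u=\sqrt N(\theta'-\theta)$, and put $U_N:=\{u\in T:\|u\|\le\log^2N\}$.

By Lemma 1(i), the integral of $e^\ell$ against $p$ over $\{\|u\|\le1\}$ is at least $N^{-C}$. By Lemma 1(ii), the posterior mass outside $U_N$ is then $o(1/N)$. Let $\nu_p$ be the posterior law of $u$ conditioned on $U_N$. We have
$$\hat\theta_p=\theta+N^{-1/2}\int u\,d\nu_p+o(1/N).$$

Put $g(u):=\sqrt N\,(h_p-h_q)(\theta+u/\sqrt N)$. For $t\in[0,1]$, let $\nu^t$ be the probability proportional to $e^{tg/\sqrt N}\nu_q$. Then $\nu^0=\nu_q$ and $\nu^1=\nu_p$. Differentiating in $t$ gives
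$$N\big(\hat\theta_p(A)-\hat\theta_q(A)\big)=\int_0^1\operatorname{Cov}_{\nu^t}\big(u(A),g(u)\big)\,dt+o(1).\tag{10}$$
By the continuity of $F$, the function $g$ is $(L+o(1))$-Lipschitz on $U_N$ for the fixed norm $F_\theta$. Extend it to $T$ with the same constant.

Let $\gamma$ be the normal law on $T$ with density proportional to $\exp(-\frac12I_\theta(u-z,u-z))$. Since $\|z\|\le C\log N$, we have $\gamma(U_N)\to1$. The logarithms of the prior densities oscillate by $o(1)$ on $U_N$. So, by Lemma 1(i), $\nu^t$ has density $(1+o(1))\mathbf 1_{U_N}$ with respect to $\gamma$.

The covariance in (10) is the mean of $\frac12(u(A)-u'(A))(g(u)-g(u'))$ for independent $u,u'$. This expression is bounded in absolute value by $C\|u-u'\|^2$, and $u-u'$ has bounded fourth moments under $\gamma\otimes\gamma$. We may therefore replace $\nu^t$ by $\gamma$ in (10), with error $o(1)$.

Choose $v\in T$ such that $I_\theta(v,w)=w(A)$ for all $w\in T$. Then $F_\theta(v)\le1$, and
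$$\operatorname{Cov}_\gamma\big(u(A),g(u)\big)=\int I_\theta(v,u-z)\,g(u)\,d\gamma=\frac d{d\tau}\Big|_{\tau=0}\int g(u+\tau v)\,d\gamma\le L+o(1).$$
Thus $N\Delta_N\le L+o(1)$ on $G_N$. Since $\Delta_N\le1$ and $N\mathrm P_\theta(G_N^c)\to0$, the strength is at most $L$. ∎

### Proof of Theorem 2

*Upper bound.* Let $p\ne q$ belong to a set of strength at most $s$. By Theorem 1(a), $p=e^hq$ with $\mathrm{Lip}(h)\le s$. Write $\Phi=\Phi_s(f)$. If $h(\theta)>0>h(\theta')$, then
$$f(\theta)-f(\theta')\le\Phi\coth\frac{h(\theta)-h(\theta')}4\le\frac\Phi2\Big(\coth\frac{|h(\theta)|}2+\coth\frac{|h(\theta')|}2\Big),\tag{11}$$
because $\coth$ is decreasing and convex on $(0,\infty)$.

Let $\omega_+$ and $\omega_-$ be the positive and negative parts of $p-q$. They are carried by $\{h>0\}$ and $\{h<0\}$, and they have the same mass $\tau>0$. On $\{h\ne0\}$ we have $\coth(|h|/2)\,|p-q|=p+q$. Integrating (11), we get
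$$\int f\,d(p-q)=\frac1\tau\iint\big(f(\theta)-f(\theta')\big)\,\omega_+(d\theta)\,\omega_-(d\theta')\le\frac\Phi2\,(p+q)(\{h\ne0\})\le\Phi.$$

*Sharpness.* Fix $\theta,\theta'\in\Theta^\circ$, put $r=d(\theta,\theta')$, and define
$$h:=\frac s2\Big(\frac r2-\min\{d(\cdot,\theta),r\}\Big).$$
This function is bounded and $s/2$-Lipschitz, with $h(\theta)=sr/4=-h(\theta')$. Let $p_0$ have a continuous positive density on the closed simplex, and let $p_\pm\propto e^{\pm h}p_0$. By Theorem 1(b), the set $\{p_+,p_-\}$ has strength at most $s$.

Now let $p_0$ converge weakly to the law giving mass $1/2$ to each of $\theta$ and $\theta'$. Then
$$\int f\,d(p_+-p_-)\longrightarrow\big(f(\theta)-f(\theta')\big)\frac{e^{sr/4}-e^{-sr/4}}{e^{sr/4}+e^{-sr/4}}=\big(f(\theta)-f(\theta')\big)\tanh\frac{sr}4.$$
Taking the supremum over $\theta,\theta'$ completes the proof. ∎

### Proof of Theorem 3

Under (4), dominated convergence shows that $I_\theta$ is finite and continuous on all of $\Theta$. So there is $\kappa$, depending only on the process, with $F_\theta(v)\le\kappa\|v\|$ on $\Theta$. By (1) and (8), for any $p,q\in\mathcal M$,
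$$|h_{N+1}(\theta)-h_{N+1}(\theta')|\le\kappa\,(N+1)\,W_N\,\|\theta-\theta'\|.\tag{12}$$
We denote the Kullback–Leibler divergence by $\mathrm{KL}$. For samples of size $n$,
$$\int h_n\,dp=\mathrm{KL}(m_p,m_q),\qquad\int h_n\,dq=-\mathrm{KL}(m_q,m_p).\tag{13}$$

*(a)* Choose $p,q\in\mathcal M$ giving $\{X_1\in A\}$ probabilities above $1-\delta$ and below $\delta$, respectively. Let $n=N+1$, and let $J_n$ be the Jeffreys divergence between $m_p$ and $m_q$ for samples of size $n$. By (12) and (13),
$$J_n=\int h_n\,d(p-q)\le\kappa\,nW_N.$$
It suffices to show that $J_n\ge ct$, where $t:=\min\{n,\log(1/\delta)\}$.

The bounded variable $\varphi(S_1)(A)$ has means under $m_p$ and $m_q$ that differ by at least $1/2$. Pinsker's inequality gives $J_n\ge c$, which settles the case where $t$ is at most a given constant.

For large $t$, consider the event $H=\{\tilde\theta(A)>1/2\}$, with $\tilde\theta$ based on $n$ observations. Markov's inequality gives $q(\theta(A)>1/4)\le4\delta$ and $p(\theta(A)<3/4)\le4\delta$. By (5), both $m_q(H)$ and $m_p(H^c)$ are at most $\beta:=Ce^{-ct}$. Once $\beta\le1/4$, the data-processing inequality gives
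$$J_n\ge2(1-2\beta)\log\frac{1-\beta}\beta\ge\log\frac3{4\beta}.$$
This is at least $ct$ for large $t$.

*(b)* Fix $p,q\in\mathcal M$. By (12), the $h_N$ are uniformly Lipschitz on $\Theta$. By (13), each of them vanishes somewhere. So a subsequence converges uniformly to a continuous function $h$. The proof of (9) used only full support, and hence $h$ is $s$-Lipschitz on $\Theta^\circ$.

Jensen's inequality gives $\int e^{h_N}dq\le\int\mathbf E_\theta e^{\rho_N}\,q(d\theta)=1$. Thus $Z:=\int e^hdq\le1$.

Next, $\mathrm{KL}(m_p,m_q)\to\mathrm{KL}(p,q)$ as $N\to\infty$. Indeed, data processing gives $\mathrm{KL}(m_p,m_q)\le\mathrm{KL}(p,q)$. For the other direction, the laws of $\tilde\theta$ under $m_p$ and $m_q$ converge weakly to $p$ and $q$, and $\mathrm{KL}$ is jointly lower semicontinuous. By (13), it follows that $\mathrm{KL}(p,q)=\int h\,dp<\infty$. Consequently,
$$0\le\mathrm{KL}(p,e^hq/Z)=\mathrm{KL}(p,q)-\int h\,dp+\log Z=\log Z\le0.$$
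So $p=e^hq$. Inequality (11) extends to $\Theta$ by continuity, and the proof of the upper bound in Theorem 2 applies unchanged.

*(c)* Let $p_0$ be the prior in the statement, and let $\Pi$ be its posterior. Since $d(\theta,\theta')\le\kappa\|\theta-\theta'\|$, the ratios $dp/dp_0$, for $p\in\mathcal M$, are uniformly Lipschitz for $\|\cdot\|$ and uniformly bounded below. Therefore, for any $\theta\in\Theta$,
$$\|\hat\theta_p-\hat\theta_{p_0}\|=\frac{\|\operatorname{Cov}_\Pi(\theta',dp/dp_0)\|}{\int(dp/dp_0)\,d\Pi}\le C\int\|\theta'-\theta\|^2\,\Pi(d\theta').$$
We bound the expectation of the last integral by a testing argument in the manner of Schwartz [13].

Let $B=\{\theta'\in\Theta:\|\theta'-\theta\|\le N^{-1/2}\}$, so that $p_0(B)\ge cN^{-(k-1)/2}$. Let $m_B$ be the marginal density under $p_0$ conditioned on $B$, and let $L_\theta=\prod_n\lambda_\theta(y_n)$. By convexity of $x\mapsto1/x$,
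$$\int\frac{L_\theta^2}{m_B}\le\sup_{\theta'\in B}\big(1+I_{\theta'}(\theta-\theta',\theta-\theta')\big)^N\le e^\kappa.$$
For $r>0$, put $U=\{\theta':\|\theta'-\theta\|>2r\}$ and $H=\{\|\tilde\theta-\theta\|\le r\}$. By (5), $\mathrm P_{\theta'}(H)\le Ce^{-cN\|\theta'-\theta\|^2}$ for $\theta'\in U$. The Cauchy–Schwarz inequality and the bound $m_B\le m_{p_0}/p_0(B)$ give
$$\big(\mathbf E_\theta[\mathbf 1_H\Pi(U)]\big)^2\le e^\kappa\int\mathbf 1_H\,\Pi(U)\,m_B\le\frac{e^\kappa}{p_0(B)}\int_U\mathrm P_{\theta'}(H)\,p_0(d\theta')\le Ce^{-cNr^2}.$$
Adding the bound (5) on $\mathrm P_\theta(H^c)$, we obtain $\mathbf E_\theta\Pi(U)\le Ce^{-cNr^2}$. Integration against $r\,dr$ yields $\mathbf E_\theta\int\|\theta'-\theta\|^2d\Pi\le C/N$, uniformly on $\Theta$. ∎

## Appendix C: Proofs of the corollaries

*Corollary 1.* A density ratio belongs to the class exactly when it changes by a factor of at most $e^{s\,d(\theta,\theta')/2}$ between any two points. This property is preserved by convex combinations. Clearly $\mathrm{Lip}(\mathcal M_s(p_0))\le s$, and the choices $h=\pm\frac s2d(\theta,\cdot)$ give equality. Theorem 1(b) then gives the strength.

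Suppose that $p\in\mathcal P$ can be added without increasing the strength. By Theorem 1(a), $p=e^gp_0$, and $g+\frac s2d(\theta,\cdot)$ is $s$-Lipschitz for every $\theta$. Comparing its values at $\theta'$ and $\theta$ gives $g(\theta')-g(\theta)\le\frac s2d(\theta,\theta')$. So $p\in\mathcal M_s(p_0)$. ∎

*Corollary 2.* Apply Theorem 2 to $f(\theta)=\theta_1$. As $\theta\to e_1$ and $\theta'\to e_2$, the difference $f(\theta)-f(\theta')$ tends to its supremum $1$. By Example 1, $d(\theta,\theta')$ tends to its supremum $J$. ∎

*Corollary 3.* Note that $R=e^{sD/2}$, with $D$ as in Example 2. Let $p\in\mathcal M$, and let $q\in\mathcal M$ be its image under the map $\tau$ that exchanges the coordinates $a$ and $b$. By Theorem 1(a), $h=\log dp/dq$ is $s$-Lipschitz. Since $\tau$ exchanges $p$ and $q$, we have $h\circ\tau=-h$. Hence $2|h(\theta)|\le s\,d(\theta,\tau\theta)\le sD$, and so $dp/dq\le R$. It follows that
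$$\int\theta_a\,dp\le R\int\theta_a\,dq=R\int\theta_b\,dp.$$

For the converse, take symmetric continuous positive densities $p_0$ that converge weakly to the uniform distribution on the vertices. By Corollary 1 and the symmetry of (2), the sets $\mathcal M_s(p_0)$ are symmetric and have strength $s$. Given $t\in\mathcal C_R$, the function
$$h(\theta):=\min_a\Big\{\log t_a+\frac s2\,d(\theta,e_a)\Big\}$$
is continuous on $\Theta$ and $s/2$-Lipschitz. It satisfies $h(e_b)=\log t_b$ for every $b$. So the mean of the prior proportional to $e^hp_0$ tends to $t$. Together with the first part and the compactness of $\mathcal C_R$, this gives convergence in Hausdorff distance. ∎
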